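\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\title{Exceptional Frequencies in the Law of Large Numbers\\ for the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S_n(t)$ be the discrete Fourier transform of identically distributed, arbitrarily dependent random variables with finite $p$th moment, $1<p<2$. Let $1\le r\le p$ and $0\le\beta\le p/r-1$, and suppose that $d=(\beta+p-p/r)/(p-1)>0$. We prove that $\sum_n n^{\beta-1}P(\max_{k\le n}|S_k(t)|>\epsilon n^{1/r})$ converges for all $t$ outside a set of zero $d$-dimensional Hausdorff measure, and that the dimension $d$ is attained by a stationary ergodic sequence. Zhang's theorem is the case $d=1$. We also find the best exponent $\beta$ at almost every frequency for the class of measures with ball exponent $a$ and Fourier decay exponent $b/2$, when $2/3\le a<1$ and $1-a<b\le a$. For $1-a<b\le a<1$, Zhang's rate holds for the whole class exactly when $p/(p-1)>\min\{4,\,2+4(1-a)/b\}$.
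\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction and Results}

For centered i.i.d.\ random variables, Baum and Katz (1965) measured the speed in the law of large numbers by a weighted series of tail probabilities. Zhang (2017) found that, for moments of order between one and two, the discrete Fourier transform at a typical frequency has the same speed, whatever the dependence between the variables.

In what follows the real random variables $X_1,X_2,\dots$ have a common distribution, and their joint law is arbitrary. We view $[-\pi,\pi)$ as a circle with normalized Lebesgue measure $\lambda$, and put
$$S_n(t)=\sum_{k=1}^n e^{ikt}X_k,\qquad M_n(t)=\max_{1\le k\le n}|S_k(t)|.$$
The exceptional frequencies form the Borel set
$$\cE(\beta,r)=\Big\{t:\ \sum_{n=1}^\infty n^{\beta-1}P\big(M_n(t)>\epsilon n^{1/r}\big)=\infty\ \text{ for some }\epsilon>0\Big\},$$
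which is empty if $\beta<0$. In this notation Zhang's main theorem reads as follows.

\begin{proposition}[Zhang]\label{zhang}
Let $1<p<2$, $1\le r\le p$ and $E|X_1|^p<\infty$. Then $\lambda(\cE(p/r-1,r))=0$.
\end{proposition}

The exponent $p/r-1$ cannot be raised even for i.i.d.\ variables, because $2M_n(t)\ge\max_{k\le n}|X_k|$. Vishakha (2024) extended the proposition to random fields. For stationary square integrable sequences under dependence conditions, there is a central limit theorem by Peligrad and Wu (2010) and a law of the iterated logarithm by Cuny, Merlev\`ede and Peligrad (2013), again at Lebesgue almost every frequency.

Here we ask what happens inside the Lebesgue null set. We determine how large $\cE(\beta,r)$ can be, and which rate holds when the frequency is drawn from a singular measure. Write $\cH^d$ for $d$-dimensional Hausdorff measure.

\begin{theorem}\label{thm1}
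Let $1<p<2$, $1\le r\le p$ and $0\le\beta\le p/r-1$, and suppose that
$$d=\frac{\beta+p-p/r}{p-1}>0.$$

(a) If $E|X_1|^p<\infty$, then $\cH^d(\cE(\beta,r))=0$.

(b) There is a stationary ergodic sequence with finite $p$th moment for which $\cE(\beta,r)$ has Hausdorff dimension $d$.
\end{theorem}

Proposition \ref{zhang} is the case $d=1$ of part (a). The only excluded pair is $\beta=0$, $r=1$; there the dimension is zero, since $\cE(\beta,r)$ increases with $\beta$.

By part (b), a dimension smaller than one is never enough by itself to keep Zhang's exponent. Fourier decay can make up for this. Let $\cM(a,b)$ be the class of probability measures $\mu$ on the circle such that, for some constant $A$,
\begin{equation}\label{class}
\mu(I)\le A|I|^a\ \text{ for all arcs } I,\qquad |\hat\mu(l)|\le A|l|^{-b/2}\ \text{ for all integers } l\ne0.
\end{equation}
Here $|I|=\lambda(I)$ and $\hat\mu(l)=\int e^{-ilt}d\mu(t)$. We call $(a,b)$ \emph{admissible} if $0<a<1$ and either $b=0$ or $1-a<b\le a$. For $b=0$ the second condition in (\ref{class}) is void. Define
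$$p_1=\frac{4(1-a)+2b}{4(1-a)+b},\qquad
p_0=\begin{cases}1,& b=0,\\ \max\{4/3,\,p_1\},& b>0,\end{cases}\qquad
\kappa=\frac{(1-a)(p-p_0)_+}{2-p_0}.$$

\begin{theorem}\label{thm2}
Let $(a,b)$ be admissible and $\mu\in\cM(a,b)$. Let $1<p<2$, $p\ne p_0$, $1\le r\le p$ and $E|X_1|^p<\infty$. Then for $\mu$-almost all $t$ and every $\epsilon>0$,
\begin{equation}\label{rate}
\sum_{n=1}^\infty n^{p/r-2-\kappa}P\big(M_n(t)>\epsilon n^{1/r}\big)<\infty.
\end{equation}
\end{theorem}

This also contains Proposition \ref{zhang}. Indeed, $\lambda\in\cM(a,a)$ for every $a<1$, and for these classes $p_0\to2$ as $a\to1$. The next theorem shows that, in the stated range, neither the loss $\kappa$ nor the exclusion of $p=p_0$ can be avoided.

\begin{theorem}\label{thm3}
Let $(a,b)$ be admissible, with $b=0$ or $a\ge2/3$.

(a) Let $p_0<p<2$ and $1\le r\le p$, and let the weights $w_n$ satisfy
\begin{equation}\label{weights}
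w_n\ge1,\qquad w_n/n^{p/r-1-\kappa}\to\infty.
\end{equation}
There are $\mu\in\cM(a,b)$ and a stationary ergodic sequence with finite $p$th moment such that, for $\mu$-almost all $t$,
\begin{equation}\label{diverge}
\sum_{n=1}^\infty \frac{w_n}{n}\,P\big(M_n(t)>n^{1/r}/3\big)=\infty.
\end{equation}

(b) Let $p=p_0$ and $1\le r\le p$. There are $\mu\in\cM(a,b)$ and an identically distributed sequence with finite $p$th moment such that $\mu(\cE(p/r-1,r))=1$. If $r=p$, then in addition, for $\mu$-almost all $t$, $\limsup_n|S_n(t)|/n^{1/p}>0$ $P$-a.s.
\end{theorem}

The first corollary is a Marcinkiewicz--Zygmund law in which a single $P$-null set serves for all frequencies.

\begin{cor}\label{cor1}
Let $1<r<p<2$, $d=\dfrac{p(r-1)}{r(p-1)}$ and $E|X_1|^p<\infty$. Then
$$\cH^d\big\{t:\ S_n(t)/n^{1/r}\not\to0\big\}=0,\quad P\text{-a.s.}$$
For some stationary ergodic sequence with finite $p$th moment, this random set has Hausdorff dimension $d$, $P$-a.s.
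\end{cor}

\begin{cor}\label{cor2}
Let $1-a<b\le a<1$, $1<p<2$ and $1\le r\le p$. We have $\mu(\cE(p/r-1,r))=0$ for every $\mu\in\cM(a,b)$ and every identically distributed sequence with finite $p$th moment if and only if
$$\frac{p}{p-1}>\min\Big\{4,\ 2+\frac{4(1-a)}{b}\Big\}.$$
\end{cor}

For an individual measure the question is, up to an endpoint, a deterministic one. Say that $\mu$ has property $(C_u)$ if $\sum_{k\ge1}c_ke^{ikt}$ converges $\mu$-almost everywhere for every real sequence $(c_k)\in\ell^u$.

\begin{proposition}\label{criterion}
Let $\mu$ be any probability measure on the circle, $1<p<2$ and $1\le r\le p$.

(a) If $\mu$ has $(C_u)$ for some $u>p$, then $\mu(\cE(p/r-1,r))=0$ whenever $E|X_1|^p<\infty$.

(b) If $\mu(\cE(p/r-1,r))=0$ for every stationary ergodic sequence with finite $p$th moment, then $\mu$ has $(C_p)$.
\end{proposition}

\begin{remark}\label{remark1}
The convergence statements do not need a common distribution. It suffices that $\frac1n\sum_{k\le n}P(|X_k|>x)\le C\,P(|X|>x)$ for all $n\ge1$ and $x\ge0$, where $E|X|^p<\infty$. This is the domination condition used by Vishakha (2024).
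\end{remark}

Several deterministic results are close to ours. Aubry (2006) and Bayart and Heurteaux (2012) found the dimension of the set where the Fourier partial sums of an $L^u$ function grow at a given rate. Together with the Hausdorff--Young inequality, Aubry's theorem bounds the dimension in Corollary \ref{cor1}, but it does not give the vanishing of the critical measure. Mukeru (2021) studied $\mu$-almost everywhere convergence of trigonometric series under Fourier decay.

The number $p_1$ is the exponent in the $L^2$ restriction theorem of Mockenhaupt (2000), Mitsis (2002) and Bak and Seeger (2011). Its sharpness for that theorem is due to Hambrook and {\L}aba (2013), Chen (2016) and Fraser, Hambrook and Ryou (2025). Failure of an $L^2(\mu)$ inequality does not force divergence on a set of positive measure, and in fact $p_0>p_1$ when $1-a<b<2(1-a)$. For Theorem \ref{thm3} we need polynomials that are large on a fixed proportion of the mass. We obtain them by moving to the circle the finite field cone example of Mockenhaupt and Tao (2004, Proposition 7.1).

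We do not treat $0<b\le1-a$ or $b>a$. When $b>0$ and $a<2/3$, we do not claim that a positive value of $\kappa$ is optimal.

\section{Proofs}

The letter $C$ stands for a positive constant, not necessarily the same at each occurrence. For admissible $(a,b)$ put $\theta=(1-a)/(2-p_0)$, so that $\kappa=\theta(p-p_0)_+$. If $p_0=p_1$, which includes the case $b=0$, then
\begin{equation}\label{theta}
\theta=1-a+b/4,\qquad \theta p_0=1-a+b/2.
\end{equation}
Otherwise $a>1/2$ and $\theta p_0=2(1-a)$. In both cases $\theta p_0<1$.

For $Q(t)=\sum_{k=1}^nc_ke^{ikt}$ let $Q^*(t)=\max_{j\le n}|\sum_{k\le j}c_ke^{ikt}|$. The Fej\'er kernel is
$$K_L(t)=\sum_{|l|<L}\Big(1-\frac{|l|}{L}\Big)e^{ilt}=\frac1L\Big|\sum_{k=1}^Le^{ikt}\Big|^2.$$
Since $K_L(t)\le CL(1+L|t|)^{-2}$ for $|t|\le\pi$, every partition of the circle into $L$ equal arcs $I_1,\dots,I_L$ satisfies
\begin{equation}\label{fejer}
\sum_{j=1}^L\sup_{I_j}K_L\le CL.
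\end{equation}
In particular $\mu*K_L\le CL^{1-a}$ for $\mu\in\cM(a,b)$.

We prepare five lemmas. The first two give the upper bounds, and their constants depend on $\mu$ only through the number $A$ in (\ref{class}). The first combines the Stein--Tomas argument, the Hardy--Littlewood majorant property at the exponent $4$, and a bisection argument of Rademacher--Menshov type (compare Christ and Kiselev (2001)).

\begin{lemma}\label{lem1}
Let $(a,b)$ be admissible, $\mu\in\cM(a,b)$ and $1<u<2$. If $Q(t)=\sum_{k=1}^nc_ke^{ikt}$ has at most $m$ nonzero coefficients, all of modulus at most $1$, then
$$\int (Q^*)^u\,d\mu\le C\,n^{\theta(u-p_0)_+}\,m.$$
\end{lemma}

\begin{proof}
Norms of $Q$ are taken with respect to $\mu$. The Fourier coefficients of $V_R=2K_{2R}-K_R$ lie in $[0,1]$ and equal $1$ for $|l|\le R$. Splitting $\mu$ into $\mu*V_R$ and the remainder gives
$$\|Q\|_2^2\le CR^{1-a}m+CR^{-b/2}m^2,$$
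and the second term is absent if $R\ge n$. The choices $R=n$ and $R=\lceil m^{1/(1-a+b/2)}\rceil$ yield
\begin{equation}\label{L2}
\|Q\|_2\le Cn^{(1-a)/2}m^{1/2},\qquad \|Q\|_2\le Cm^{1/p_1}.
\end{equation}

Next we show that, for some $v\in(p_0,2]$,
\begin{equation}\label{Lv}
\|Q\|_v\le Cm^{1/p_0}.
\end{equation}
If $p_0=p_1$, take $v=2$. Otherwise $p_0=4/3$, and we can fix $\eta\in(0,1)$ with $a(1-\eta)+b>1$. For $y>0$ let $B=\{|Q|>y\}$ and $f=1_B\overline Q/|Q|$. For every integer $R\ge1$,
$$\sum_{|l|\le R}|\widehat{1_B\mu}(l)|^2\le2\int_B(1_B\mu)*K_{2R}\,d\mu\le C\mu(B)\min\{R^{1-a},R\mu(B)\}\le CR^{1-a(1-\eta)}\mu(B)^{1+\eta}.$$
Summing over dyadic ranges of $l$ and using the decay of $\hat\mu$, we get
$$\sum_l|\widehat{1_B\mu}(l)|^2|\hat\mu(l)|^2\le C\mu(B)^{1+\eta}.$$
Thus $(1_B\mu)*\mu$ has a density in $L^2(\lambda)$. This measure dominates the total variation of $(f\mu)*(f\mu)$, so Parseval's identity gives $\sum_l|\widehat{f\mu}(l)|^4\le C\mu(B)^{1+\eta}$. By H\"older's inequality,
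$$y\mu(B)\le\int Qf\,d\mu=\sum_kc_k\widehat{f\mu}(-k)\le Cm^{3/4}\mu(B)^{(1+\eta)/4}.$$
Hence $\mu(|Q|>y)\le C(m^{3/4}/y)^{4/(3-\eta)}$, and (\ref{Lv}) holds for any $v$ with $4/3<v<4/(3-\eta)$.

It follows that, for some $\tilde v>u$,
\begin{equation}\label{Lw}
\|Q\|_{\tilde v}\le C\big(n^{\theta(u-p_0)_+}m\big)^{1/u}.
\end{equation}
For $u\le p_0$ take $\tilde v=v$. For $u>p_0$ write $1/u=(1-s)/p_0+s/2$ and put $1/\tilde v=(1-s)/v+s/2$. Then apply H\"older's inequality to (\ref{Lv}) and the first bound in (\ref{L2}), noting that $us(1-a)/2=\theta(u-p_0)$.

Finally, let $2^{J-1}<m\le2^J$. List the nonzero terms of $Q$ in order, and add zeros to get $2^J$ terms. For $0\le j\le J$ cut the list into $2^j$ consecutive blocks of equal length. Every partial sum is a sum of blocks, at most one for each $j$. Applying (\ref{Lw}) to the blocks,
$$\|Q^*\|_u\le\|Q^*\|_{\tilde v}\le C\sum_{j=0}^J2^{j/\tilde v}\big(n^{\theta(u-p_0)_+}2^{J-j}\big)^{1/u}\le C\big(n^{\theta(u-p_0)_+}m\big)^{1/u},$$
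because $\tilde v>u$.
\end{proof}

\begin{lemma}\label{lem2}
Let $a,b,p,r$ and $(X_k)$ be as in Theorem \ref{thm2}, suppose that $\beta:=p/r-1-\kappa\ge0$, and let $\epsilon>0$. There are random variables $Z_n\ge0$ with $\sum_nn^{\beta-1}EZ_n<\infty$ such that, at every sample point and for every $\mu\in\cM(a,b)$,
$$\mu\{t:\ M_n(t)\ge\epsilon n^{1/r}\}\le CZ_n.$$
\end{lemma}

\begin{proof}
Let $\tau=\theta$ if $p>p_0$, and $\tau=0$ if $p<p_0$. Choose $\sigma>0$ so that $[p-2\sigma,p+2\sigma]$ lies in $(1,2)$ and misses $p_0$. On this interval $\theta(u-p_0)_+=\tau(u-p_0)$. Put $\psi(x)=\min\{x^{p-\sigma},x^{p+\sigma}\}$. We claim that every $Q(t)=\sum_{k=1}^nc_ke^{ikt}$ satisfies
\begin{equation}\label{weak}
\mu(Q^*\ge1)\le Cn^{-\tau p_0}\sum_{k=1}^n\psi(n^\tau|c_k|).
\end{equation}
For $j\in\mathbb Z$, let $Q_j$ collect the terms with $2^{j-1}<n^\tau|c_k|\le2^j$, and let $m_j$ be their number. Take $y_j$ proportional to $2^{-\sigma|j|/2}$ with $\sum_jy_j=1/2$. If $Q^*(t)\ge1$, then $Q_j^*(t)>y_j$ for some $j$. Use Lemma \ref{lem1} with $u=p-2\sigma$ for $j\ge0$ and $u=p+2\sigma$ for $j<0$. By Markov's inequality,
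$$\mu(Q_j^*>y_j)\le Cy_j^{-u}(2^jn^{-\tau})^un^{\tau(u-p_0)}m_j\le Cn^{-\tau p_0}2^{jp-\sigma|j|}m_j=Cn^{-\tau p_0}\psi(2^j)m_j.$$
Summation over $j$ proves (\ref{weak}).

Let $\gamma=1/r-\tau$. Then $p\gamma=\beta+1-\tau p_0>0$. Taking $c_k=X_k/(\epsilon n^{1/r})$ in (\ref{weak}), we obtain the required inequality with
$$Z_n=n^{-\tau p_0}\sum_{k=1}^n\psi\Big(\frac{|X_k|}{\epsilon n^\gamma}\Big).$$
For $x>0$,
$$\sum_{n=1}^\infty n^{p\gamma-1}\psi(x/n^\gamma)=x^p\sum_{n=1}^\infty\frac1n\min\big\{(n^\gamma/x)^\sigma,(x/n^\gamma)^\sigma\big\}\le Cx^p.$$
Therefore $\sum_nn^{\beta-1}EZ_n\le C\epsilon^{-p}E|X_1|^p$.
\end{proof}

The remaining lemmas serve to build examples. The next one turns polynomials into a stationary sequence.

\begin{lemma}\label{lem3}
Let $1<p<2$, $r\ge1$ and $w_n\ge1$. Let $Q_j(t)=\sum_{k=1}^{n_j}c_{j,k}e^{ikt}$ have real coefficients, where $n_j\to\infty$, and put $\rho_j=\max\{1/w_n:\ 2n_j\le n<3n_j\}$. Suppose that
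\begin{equation}\label{cost}
\sum_{j}\rho_j\,n_j^{p/r-1}\sum_k|c_{j,k}|^p<\infty.
\end{equation}
Then there is a stationary ergodic sequence with finite $p$th moment such that (\ref{diverge}) holds at every $t$ with $Q_j^*(t)\ge1$ for infinitely many $j$. If $w_n\equiv1$, then at each such $t$ we also have $\limsup_n|S_n(t)|/n^{1/r}>0$ $P$-a.s.
\end{lemma}

\begin{proof}
Let $\zeta_{j,l}$, $j\ge1$, $l\in\mathbb Z$, be independent symmetric variables with values in $\{-1,0,1\}$ and $P(\zeta_{j,l}\ne0)=\rho_j/n_j$. Put $c_{j,k}=0$ for $k\notin[1,n_j]$, and define
$$X_k=\sum_j\sum_l n_j^{1/r}c_{j,k-l}\,\zeta_{j,l}.$$
Independent symmetric variables satisfy $E|\sum Y_j|^p\le E(\sum Y_j^2)^{p/2}\le\sum E|Y_j|^p$. So the series converges in $L^p$ by (\ref{cost}). As a factor of an i.i.d.\ sequence, $(X_k)$ is stationary and ergodic.

Suppose that $Q_j^*(t)\ge1$, with the maximum attained at the index $k\le n_j$. With probability at least $1-e^{-\rho_j}\ge\rho_j/2$, there is a first $l\in[0,n_j)$ with $\zeta_{j,l}\ne0$. The coefficient of $\zeta_{j,l}$ in $S_{l+k}(t)$ has modulus at least $n_j^{1/r}$. Given $l$ and all the other variables, the sign of $\zeta_{j,l}$ is fair. Since $\max\{|z+z'|,|z-z'|\}\ge|z'|$, we conclude that
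\begin{equation}\label{lower}
P\big(M_{2n_j}(t)\ge n_j^{1/r}\big)\ge\rho_j/4.
\end{equation}
Hence the terms $2n_j\le n<3n_j$ of (\ref{diverge}) add up to at least $1/12$. If this occurs for infinitely many $j$, the series diverges.

If $w_n\equiv1$, then $\rho_j=1$, and (\ref{lower}) shows that $\{\limsup_n|S_n(t)|/n^{1/r}>0\}$ has probability at least $1/4$. This event is shift invariant, so it has probability one.
\end{proof}

\begin{lemma}\label{lem4}
Let $(a,b)$ be as in Theorem \ref{thm3}. For $N$ in an unbounded set $\mathcal N\subset[1,\infty)$, there are trigonometric polynomials $F_N\ge0$ and $U_N$ with the following properties, where the constants do not depend on $N$.

(i) $F_N\lambda$ is a probability measure satisfying (\ref{class}), and $F_N\lambda\to\lambda$ weakly as $N\to\infty$.

(ii) $U_N$ has its frequencies in $[1,4N]$. It has $m_N$ nonzero coefficients, each equal to $\pm\delta_N$, where $0<\delta_N\le CN^{-\theta}$ and $m_N\delta_N^{p_0}\le C$.

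(iii) $\int_{\{|U_N|\ge2\}}F_N\,d\lambda\ge c_*>0$.
\end{lemma}

\begin{proof}
Put $L=\lfloor N^{1-a}\rfloor$. For the first condition in (\ref{class}) it is enough to prove
\begin{equation}\label{arcs}
\int_IF_N\,d\lambda\le C\min\{N^{1-a}|I|,\ |I|+N^{-a}\};
\end{equation}
one then uses the first bound when $|I|\le1/N$ and the second otherwise.

\emph{The case $b=0$.} Let $D=\lfloor N^a\rfloor$, $F_N(t)=K_L(Dt)$ and $U_N(t)=\frac4L\sum_{k=1}^Le^{ikDt}$. The function $F_N$ has mean one, is bounded by $L$ and has period $2\pi/D$. This gives (\ref{arcs}) and (i). Part (ii) holds because $p_0=1$ and $\theta=1-a$. When $Dt$ is within $1/L$ of $2\pi\mathbb Z$, we have $|U_N(t)|\ge2$ and $F_N(t)\ge L/4$. This gives (iii).

\emph{The case $b>0$.} Since $a\ge2/3$, we may replace $b$ by $\max\{b,2(1-a)\}\le a$. This can only shrink $\cM(a,b)$, and it leaves $p_0$ and $\theta$ unchanged. So assume that $2(1-a)\le b\le a$; then $p_0=p_1$. For an odd prime $q$ let $N=q^{2/b}$ and $D=\lfloor N^{a-b}\rfloor$. Then
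$$L\le q,\qquad N^a/2\le Dq^2\le N^a.$$
Let $\chi$ be the Legendre symbol modulo $q$. For $x,y\in\mathbb F_q$ with $y\ne0$, put
$$T_{x,y}(t)=K_q\Big(t-\frac{2\pi y}{q}\Big)\,K_q\Big(2qt-\frac{2\pi yx^2}{q}\Big)\,K_L\Big(4q^2t-\frac{2\pi yx}{q}\Big),$$
and let
$$F=\frac1{q(q-1)}\sum_{x,y}T_{x,y},\qquad W=\frac1{q(q-1)}\sum_{x,y}\chi(y)T_{x,y},\qquad F_N(t)=F(Dt).$$
Note that $|W|\le F$.

Take an arc $I$ with $|I|=1/(4q^2)$, which is one period of the third factor of $T_{x,y}$. On $I$ the arguments of the first two factors move by less than $2\pi/q$. The map $(x,y)\mapsto(y,yx^2)$ is at most two-to-one. So by (\ref{fejer}), the products of the suprema over $I$ of these two factors add up to at most $Cq^2$. It follows that $\int_IF\,d\lambda\le C|I|$ and $F\le CL$. After dilation by $D$ this gives (\ref{arcs}).

For $\xi\in\mathbb Z^3$ with $|\xi_1|,|\xi_2|<q$ and $|\xi_3|<L$, write
$$[\xi]=\xi_1+2q\xi_2+4q^2\xi_3,\qquad g_\xi(x)=\xi_1+\xi_2x^2+\xi_3x,$$
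$$\omega(\xi)=\Big(1-\frac{|\xi_1|}q\Big)\Big(1-\frac{|\xi_2|}q\Big)\Big(1-\frac{|\xi_3|}L\Big).$$
The integers $[\xi]$ are distinct and have modulus less than $4q^2L$. They are the frequencies of $T_{x,y}$, and $\widehat T_{x,y}([\xi])=\omega(\xi)e^{-2\pi iyg_\xi(x)/q}$. If $g_\xi$ has $z$ zeros in $\mathbb F_q$, summing over $y$ and $x$ gives
$$\widehat F([\xi])=\omega(\xi)\,\frac{z-1}{q-1}.$$
For $\xi\ne0$ the polynomial $g_\xi$ is nonzero modulo $q$, so $z\le2$. Therefore
\begin{equation}\label{decay}
\widehat F(0)=1,\qquad|\widehat F(l)|\le\frac1{q-1}\le2N^{-b/2}\quad(l\ne0).
\end{equation}
As $F_N$ has degree at most $4N$, this completes the proof of (i).

Now consider
$$\Xi=\{\xi:\ |\xi_1|<q/2,\ \ 0<\xi_2<q/2,\ \ 0\le\xi_3\le L/2,\ \ \xi_3^2\equiv4\xi_1\xi_2 \ (\mathrm{mod}\ q)\}.$$
Each allowed pair $(\xi_2,\xi_3)$ determines exactly one $\xi_1$. Hence $\Xi$ has $m=\frac{q-1}2(\lfloor L/2\rfloor+1)$ elements, and $qL/6\le m\le qL$. For $\xi\in\Xi$ we have $[\xi]>0$ and $\omega(\xi)\ge1/8$, and $g_\xi(x)=\xi_2(x-x_0)^2$ for some $x_0\in\mathbb F_q$. The Gauss sum $\Gamma=\sum_y\chi(y)e^{-2\pi iy/q}$ has modulus $\sqrt q$, and
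$$\widehat W([\xi])=\frac{\omega(\xi)\Gamma}{q(q-1)}\sum_x\chi(g_\xi(x))=\omega(\xi)\chi(\xi_2)\frac{\Gamma}{q}.$$
Let $U(t)=\sum_{\xi\in\Xi}\chi(\xi_2)e^{i[\xi]t}$. By the last formula and (\ref{decay}),
$$\int|U|F\,d\lambda\ge\Big|\int\overline UW\,d\lambda\Big|\ge\frac{m}{8\sqrt q},\qquad \int|U|^2F\,d\lambda\le m+\frac{m^2}{q-1}\le\frac{5m^2}{q}.$$
By the Paley--Zygmund inequality, $\{|U|\ge m/(16\sqrt q)\}$ has $F\lambda$-measure at least $1/1280$. So (iii) holds for $U_N(t)=\delta_NU(Dt)$ with $\delta_N=32\sqrt q/m$. By (\ref{theta}), $m$ is comparable to $N^{\theta p_0}$ and $\delta_N$ is comparable to $N^{-\theta}$. This proves (ii).
\end{proof}

We assemble the densities $F_N$ into an infinite product, in the manner of Riesz products and of Kaufman (1981). Averaging over many values of $N$ in each factor keeps the exponents $a$ and $b$ exact.

\begin{lemma}\label{lem5}
Let $(a,b)$ be as in Theorem \ref{thm3}, and let $N_j\in\mathcal N$ tend to infinity. There are $\mu\in\cM(a,b)$ and integers $1\le R_j\le j$ such that the polynomials $Q_j(t)=U_{N_j}(R_jt)$ satisfy
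\begin{equation}\label{io}
\mu\{t:\ |Q_j(t)|\ge1\text{ for infinitely many }j\}=1.
\end{equation}
If $p_0<p<2$, $1\le r\le p$ and (\ref{weights}) holds, the $N_j$ can be chosen so that (\ref{cost}) holds with $n_j=j\lceil4N_j\rceil$.
\end{lemma}

\begin{proof}
To a trigonometric polynomial $g$ attach the countable family of numbers
$$|I|^{-a}\int_Ig\,d\lambda\quad(I\text{ a dyadic arc}),\qquad(1+|l|)^{b/2}\hat g(l)\quad(l\in\mathbb Z).$$
Since $a<1$, this family belongs to the Banach space $\mathbf c_0$ of null families. Denote its supremum norm by $\|g\|_*$.

We construct trigonometric polynomials $G_s$ that are probability densities, numbers $\eta_s>0$ and finite sets of indices $J_s$. Start with $G_0=1$, $\eta_0=1$ and $J_0=\emptyset$. At stage $s\ge1$ let $R=s+1+\deg G_{s-1}$ and
$$g_j(t)=G_{s-1}(t)\big(F_{N_j}(Rt)-1\big).$$
As $R$ and $G_{s-1}$ are fixed, Lemma \ref{lem4}(i) shows that $\sup_j\|g_j\|_*<\infty$ and that each coordinate of $g_j$ tends to zero. Thus $g_j\to0$ weakly in $\mathbf c_0$. By Mazur's lemma, every tail of this sequence has convex combinations of arbitrarily small norm. Hence there are a finite set $J_s$, whose elements exceed $R$ and all elements of $J_{s-1}$, and a convex combination $H$ of the $F_{N_j}$, $j\in J_s$, such that
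$$G_s(t):=G_{s-1}(t)H(Rt)\quad\text{satisfies}\quad\|G_s-G_{s-1}\|_*\le\eta_{s-1}.$$
Set $R_j=R$ for $j\in J_s$. For indices that are never used, set $R_j=1$. Define
$$h(t)=\min\Big\{1,\ \max_{j\in J_s}(|U_{N_j}(t)|-1)_+\Big\},\qquad h_s(t)=h(Rt).$$
Lemma \ref{lem4}(iii) gives $\int hH\,d\lambda\ge c_*$. If $f$ is continuous and $\deg g<R$, then $\int g(t)f(Rt)\,d\lambda=\int g\,d\lambda\int f\,d\lambda$. So $G_s$ is a probability density, and every trigonometric polynomial $\phi\ge0$ of degree at most $s$ satisfies
\begin{equation}\label{mass}
\int\phi h_sG_s\,d\lambda\ge c_*\int\phi G_{s-1}\,d\lambda.
\end{equation}
To end the stage, pick a trigonometric polynomial $f_s$ with $\|h_s-f_s\|_\infty\le1/s$. Then pick $0<\eta_s\le\eta_{s-1}/2$ with $\eta_s\sum_l|\hat f_s(l)|\le1/s$.

The measures $G_s\lambda$ converge weakly to a probability measure $\mu$, and $\sup_l|\hat\mu(l)-\widehat G_s(l)|\le2\eta_s$. We have $\|G_s\|_*\le3$, and every arc $I$ is covered by two dyadic arcs of length at most $2|I|$. Therefore $\mu\in\cM(a,b)$.

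For fixed $\phi$, the choice of $\eta_s$ shows that the left side of (\ref{mass}) differs from $\int\phi h_s\,d\mu$ by $O(1/s)$. Consequently
$$\liminf_{s\to\infty}\int\phi h_s\,d\mu\ge c_*\int\phi\,d\mu.$$
Because $0\le h_s\le1$, approximation in $L^1(\mu)$ extends this inequality to $\phi=1_B$ for any Borel set $B$. Let $B$ be the set where $h_s=0$ for all large $s$. Dominated convergence gives $\mu(B)=0$, which proves (\ref{io}).

For the last assertion, note that $Q_j$ has degree at most $n_j$ and that $m_N\delta_N^p\le CN^{-\kappa}$. Whatever the value of $R_j$, the $j$th term of (\ref{cost}) is therefore at most $Cj^\kappa\rho_jn_j^{p/r-1-\kappa}$. By (\ref{weights}), this is less than $2^{-j}$ once $N_j$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We use Frostman's lemma in the following form (Mattila (1995), Theorem 8.8). A Borel set $B$ with $\cH^d(B)>0$ carries a nonzero measure $\nu$ with $\nu(I)\le|I|^d$ for all arcs $I$. If $B$ is compact, one can arrange that $\cH^d_\infty(B)\le C\nu(B)$, where $\cH^d_\infty$ is Hausdorff content.

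\begin{proof}
(a) The case $d=1$ is Proposition \ref{zhang}. For $d<1$ take $(a,b)=(d,0)$. Then
$$\kappa=(1-d)(p-1)=p/r-1-\beta.$$
If $\mu\in\cM(d,0)$, Lemma \ref{lem2} and Fubini's theorem give
\begin{equation}\label{fubini}
\int\sum_{n=1}^\infty n^{\beta-1}P\big(M_n(t)>\epsilon n^{1/r}\big)\,d\mu(t)\le C\sum_{n=1}^\infty n^{\beta-1}EZ_n<\infty.
\end{equation}
Letting $\epsilon\to0$ along a sequence, we get $\mu(\cE(\beta,r))=0$. By Frostman's lemma, $\cH^d(\cE(\beta,r))=0$.

(b) Take $0<a_s<d$ with $a_s\to d$. Since $(1-a_s)(p-1)>p/r-1-\beta$, the weights $w_n=n^\beta$ satisfy (\ref{weights}) for each pair $(a_s,0)$. Lemma \ref{lem5} provides $\mu_s\in\cM(a_s,0)$ and a family of polynomials satisfying (\ref{io}) and (\ref{cost}). After finitely many members of the $s$th family are discarded, its sum (\ref{cost}) is at most $2^{-s}$ and all its $n_j$ exceed $s$.

Merge the families into one sequence and apply Lemma \ref{lem3}. For the resulting process, $\mu_s(\cE(\beta,r))=1$ for every $s$. By the mass distribution principle, the dimension of $\cE(\beta,r)$ is at least $\sup_sa_s=d$. By (a) it equals $d$.
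\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Put $\beta=p/r-1-\kappa$. If $\beta<0$, the series (\ref{rate}) converges at every $t$. Otherwise Lemma \ref{lem2} applies, so (\ref{fubini}) holds for the given $\mu$ and every $\epsilon>0$. Let $\epsilon\to0$ along a sequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Part (a) follows from Lemmas \ref{lem5} and \ref{lem3}.

In part (b) the numbers $m_N\delta_N^p$ are bounded, by $C_0$ say, but they are not small. We compensate by letting a single value of $|X_1|$ serve many polynomials, at different times.

Choose $N_j$ so that $\delta_j:=\delta_{N_j}$ satisfies $\delta_{j+1}\le\delta_j/8$, and write $m_j=m_{N_j}$. Take $\mu$ and $Q_j(t)=\sum_kc_{j,k}e^{ikt}$ from Lemma \ref{lem5}. By (\ref{io}), for each $s\ge1$ there is $j_s$ such that the set
$$B_s=\{t:\ |Q_j(t)|\ge1\text{ for at least $2^s$ indices }j\le j_s\}$$
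has $\mu(B_s)\ge1-2^{-s}$. For numbers $0<x_1<x_2<\cdots$, put
$$\alpha_s=C_02^{-s}x_s^{-p},\qquad n_{s,j}=\lceil(x_s/\delta_j)^r\rceil\quad(j\le j_s).$$
Let the $x_s$ grow so fast that $\sum_s\alpha_s<1$, that $(x_s/\delta_j)^r\ge\deg Q_j$ for $j\le j_s$, and that $n_{s+1,1}\ge4n_{s,j_s}$. Since also $n_{s,j+1}\ge4n_{s,j}$, the windows $(n_{s,j},4n_{s,j}]$ are disjoint. Let $\mathcal L$ be the symmetric law with mass $\alpha_s$ on $\{-x_s,x_s\}$ for each $s$ and the remaining mass at $0$. Its $p$th absolute moment is $C_0$.

Outside the windows, let the $X_k$ be independent with law $\mathcal L$. The windows are filled independently of these variables and of each other. In the window with $n=n_{s,j}$, we do the following with probability $2^{-s}n^{1-p/r}$: we draw $l$ uniformly from $\{n+1,\dots,2n\}$ and an independent fair sign $\zeta$, and set
$$X_{l+k}=\zeta x_sc_{j,k}/\delta_j\qquad\text{for all $k$ with }c_{j,k}\ne0.$$
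A given site receives a value in this way with some probability
$$\alpha\le2^{-s}n^{-p/r}m_j\le2^{-s}x_s^{-p}m_j\delta_j^p\le\alpha_s,$$
and that value has the uniform law $\mathcal U_s$ on $\{-x_s,x_s\}$. If the site receives none, we give it the value of an auxiliary variable with law $(\mathcal L-\alpha\,\mathcal U_s)/(1-\alpha)$, independent of everything else. Every $X_k$ then has law $\mathcal L$.

Suppose that $|Q_j(t)|\ge1$. When $l$ and $\zeta$ are drawn, the coefficient of $\zeta$ in $S_{3n}(t)-S_n(t)$ has modulus at least $x_s/\delta_j\ge(n/2)^{1/r}$. As in (\ref{lower}),
\begin{equation}\label{window}
P\big(|S_{3n}(t)-S_n(t)|\ge(n/2)^{1/r}\big)\ge2^{-s-1}n^{1-p/r}.
\end{equation}
On this event $M_k(t)\ge k^{1/r}/16$ for $3n<k\le4n$. Since $-1\le p/r-2<0$,
$$\sum_{3n<k\le4n}k^{p/r-2}P\big(M_k(t)>k^{1/r}/17\big)\ge2^{-s-3}.$$
For $t\in B_s$, the windows of stage $s$ therefore contribute at least $1/8$ in total. By the Borel--Cantelli lemma, $\mu$-almost every $t$ lies in $B_s$ for all large $s$. Hence $\mu(\cE(p/r-1,r))=1$.

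If $r=p$, then at the same frequencies the independent events in (\ref{window}) have probabilities with infinite sum. Infinitely many of them occur $P$-a.s., which proves the last assertion.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}

\begin{proof}
Apply Lemma \ref{lem2} with $(a,b)=(d,0)$, for which $\beta=0$. At a fixed sample point, the set $B_n=\{t:M_n(t)\ge\epsilon n^{1/r}\}$ is compact. If it has positive content, take $\nu$ from Frostman's lemma. The probability measure $\nu+(1-\nu(B_n))\lambda$ satisfies (\ref{class}) with $A=2$. Thus $\cH^d_\infty(B_n)\le CZ_n$ with a nonrandom constant.

The set $B_j'=\{t:M_{2^j}(t)\ge2\epsilon2^{j/r}\}$ is contained in $B_n$ for $2^j\le n<2^{j+1}$. Therefore
$$\sum_j\cH^d_\infty(B_j')\le C\sum_n\frac{Z_n}{n}<\infty,\quad P\text{-a.s.}$$
So $\limsup_jB_j'$ has zero content, and hence zero $\cH^d$ measure. Outside this set, $\limsup_n|S_n(t)|/n^{1/r}\le4\epsilon$. Letting $\epsilon\to0$ along a sequence proves the first assertion.

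For the second, take the process and the measures $\mu_s$ from the proof of Theorem \ref{thm1}(b) with $\beta=0$. By the last statement of Lemma \ref{lem3} and Fubini's theorem, $P$-a.s.\ the random set has full $\mu_s$-measure for every $s$. Its dimension is then at least $d$.
\end{proof}

\subsection{Proof of Corollary \ref{cor2}}

\begin{proof}
The displayed condition is equivalent to $p<p_0$. If it holds, apply Theorem \ref{thm2}, where now $\kappa=0$.

Suppose that $p\ge p_0$. If $a<2/3$, then $p_0=4/3$, and the smaller class $\cM(2/3,2/3)$ has the same $p_0$. So we may assume that $a\ge2/3$. For $p=p_0$ use Theorem \ref{thm3}(b). For $p>p_0$ we have $\kappa>0$, and Theorem \ref{thm3}(a) applies with $w_n=n^{p/r-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{criterion}}

\begin{proof}
(a) For each $n$ take a copy $(X_1^{(n)},\dots,X_n^{(n)})$ of $(X_1,\dots,X_n)$ and a Bernoulli variable $\eta_n$ with mean $n^{p/r-2}$, all independent. Form $(c_k)$ by concatenating the vectors $\eta_nn^{-1/r}(X_1^{(n)},\dots,X_n^{(n)})$. Then
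$$E\sum_k\min\{|c_k|^u,1\}=\sum_nn^{p/r-1}E\min\{|X_1|^un^{-u/r},1\}\le CE|X_1|^p,$$
so $(c_k)\in\ell^u$ almost surely. By $(C_u)$ and Fubini's theorem, for $\mu$-almost every $t$ the series $\sum_kc_ke^{ikt}$ converges almost surely. For such $t$ we have $\eta_nn^{-1/r}M_n^{(n)}(t)\to0$ almost surely, where $M_n^{(n)}$ is computed from the $n$th copy. These variables are independent, so the second Borel--Cantelli lemma gives $\sum_nn^{p/r-2}P(M_n(t)>\epsilon n^{1/r})<\infty$ for every $\epsilon>0$.

(b) Suppose that a series with real coefficients $(c_k)\in\ell^p$ diverges on a set of positive $\mu$-measure. After multiplying it by a constant, we find a set $B$ with $\mu(B)>0$ on which
$$\sup_{m>l}\Big|\sum_{l<k\le m}c_ke^{ikt}\Big|>1\qquad\text{for every }l\ge0.$$
We can therefore cut the series into consecutive blocks, of lengths $n_j\to\infty$, whose shifts $Q_j$ to the frequencies $1,\dots,n_j$ satisfy $\mu(Q_j^*\ge1)\ge\mu(B)/2$. Then $Q_j^*\ge1$ infinitely often on a set of measure at least $\mu(B)/2$. For $w_n=n^{p/r-1}$, the sum (\ref{cost}) is at most $\sum_k|c_k|^p$. Lemma \ref{lem3} now gives a stationary ergodic sequence with finite $p$th moment and $\mu(\cE(p/r-1,r))>0$.
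\end{proof}

\section{Appendix: Details about Remark \ref{remark1}}

\begin{proof}
The common distribution entered the upper bounds in two places: the estimate of $EZ_n$ in Lemma \ref{lem2}, and the first display in the proof of Proposition \ref{criterion}. Both concern sums $\sum_{k\le n}Ef(|X_k|)$, where $f$ is continuous and nondecreasing with $f(0)=0$. Under the condition of the remark,
$$\sum_{k=1}^nEf(|X_k|)=\int_0^\infty\sum_{k=1}^nP(|X_k|>x)\,df(x)\le Cn\,Ef(|X|).$$
So both estimates hold with $X$ in place of $X_1$. The case $d=1$ of Theorem \ref{thm1}(a) then follows from Theorem \ref{thm2} with $\mu=\lambda$ and $a=b$ close to $1$.
\end{proof}

\end{document}
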